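# NEARLY TIGHT ITERATION BOUNDS FOR NARROW-NEIGHBORHOOD PATH FOLLOWING ON TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider Hitchcock transportation problems of size $m\times n$, $m\le n$, whose data are positive integers at most $M$. We ask how many line segments are needed to follow the central path of the logarithmic barrier inside its Euclidean neighborhood of a fixed radius $\alpha\le 1/2$. Let $\ell=\log(nM)/\log n$ and $T=\min\{\ell\sqrt{mn},\,n\sqrt{m\ell},\,mn^{3/2}\}$. We give an algorithm which, from any point in the neighborhood of radius $\alpha/2$, finds an exact optimal solution in $O(T\log n)$ iterations. For $m\ge C_0\log n$ and $M\ge n^{C_0}$, where $C_0$ is a constant, we construct problems on which every polygonal path traversing the neighborhood has $\Omega(T/\log^4 n)$ segments. Up to logarithmic factors, the worst case for square problems in this range grows first as $n\log M$, then as $n^{3/2}\sqrt{\log M}$, and stops at $n^{5/2}$.

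## 1. Introduction

Let $I=\{1,\dots,m\}$ be a set of supply points, $J$ a disjoint set of $n$ demand points, and $N=I\times J$ the set of arcs. The Hitchcock transportation problem is

$$\begin{array}{llll}(P)&\min&\sum_{(i,j)\in N}c_{ij}x_{ij},\\&\text{subject to}&\sum_{j\in J}x_{ij}=a_i&\text{for } i\in I,\\&&\sum_{i\in I}x_{ij}=b_j&\text{for } j\in J,\\&&x_{ij}\ge0&\text{for }(i,j)\in N.\end{array}$$

Throughout, $2\le m\le n$, total supply equals total demand, and all data are integers between $1$ and $M$.

Mizuno and Masuzawa [10] solve $(P)$ in $O(n\log nM)$ iterations by following a central path in its Euclidean, or narrow, neighborhood $S(\alpha)$. They note that the dependence on $M$ can be removed by calling their algorithm inside Tardos' method. We ask how the difficulty of following the path itself depends on $m$, $n$ and $M$. The answer is expressed by

$$(1)\qquad T=\min\{\ell\sqrt{mn},\ n\sqrt{m\ell},\ mn^{3/2}\},\qquad \ell=\frac{\log nM}{\log n}.$$

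The three terms give the minimum for $\ell\le n$, for $n\le\ell\le mn$ and for $\ell\ge mn$, respectively.

Several bounds independent of $M$ follow from results on linear programs with $\bar n=mn$ variables. For a totally unimodular matrix, Vavasis and Ye [15] obtain $O(\bar n^{3.5}\log\bar n)$ iterations, and Dadush, Huiberts, Natura and Végh [3] obtain $O(\bar n^{2.5}\log^2\bar n)$. Allamigeon, Dadush, Loho, Natura and Végh [2] bound the iteration number by $O(\sqrt{\bar n}\log\bar n)$ times the sum of the straight line complexities of the variables. Circuit arguments as in [4] bound each summand by $O(m+n)$ for $(P)$. The resulting $O(m^{3/2}n^{5/2}\log n)$ is the best explicit bound of this kind that we have found in the literature. Dadush, Ma, Natura and Végh [5] show that the trust region method of Lan, Monteiro and Tsuchiya [8] is within a constant factor of the minimum number of segments in the narrow neighborhood. That result leaves open how large the minimum can be for $(P)$.

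For general linear programs, the minimum can be exponential (Allamigeon, Benchimol, Gaubert and Joswig [1]). Redundant Klee–Minty cubes (Deza, Terlaky and Zinchenko [6], Mut and Terlaky [12]) show that the factor $\sqrt{\bar n}$ in the classical bound is essentially necessary. These examples are not transportation problems.

We present Algorithm **C**, a predictor-corrector algorithm with an additional step computed from a spanning tree. From any point of $S(\alpha/2)$, it stays in $S(\alpha)$ and reaches an optimal solution in

$$O(T\log n)$$

iterations. For $m=n$, this lowers the bound independent of $M$ from $O(n^4\log n)$ to $O(n^{5/2}\log n)$. Conversely, suppose that $m\ge C_0\log n$ and $M\ge n^{C_0}$ for a suitable constant $C_0$. We construct a problem on which every polygonal path traversing $S(1/2)$ has

$$\Omega(T/\log^4n)$$

segments. Under these assumptions all three terms of (1) are therefore sharp up to logarithmic factors.

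We use several earlier ideas. The division of the path into curved and straight parts is due to [15], and reading a partition from the affine direction follows [2, 8]. Our approximation of the path is a form of the tropical or max central path [1, 2, 4]. Counting iterations by an integral goes back to Sonnevend, Stoer and Zhao [14], and maximum spanning trees appear in network interior point codes such as [13]. The lower bound uses repeated constraints as in [6, 12] and a doubling network modeled on those of Zadeh [16] and Disser and Skutella [7]. Its main new feature is that the same $m+n$ points carry up to $mn/\log^2n$ such networks, in order of magnitude, which become active one after another.

Section 2 states the algorithm. Section 3 describes the central path, and Section 4 analyzes the tree step. Sections 5 and 6 prove the upper and lower bounds. Section 7 contains concluding remarks.

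## 2. The outline of the algorithm

Let $A$ be the constraint matrix of $(P)$. A *point* is a pair $w=(x,z)$, where $x$ is feasible for $(P)$ and $z=c-A^Ty\ge0$ for some $y$. A *direction* is a pair $\Delta w=(\Delta x,\Delta z)$ with $A\Delta x=0$ and $\Delta z\in\operatorname{Im}A^T$, so that $\Delta x^T\Delta z=0$. Products, quotients and square roots of vectors are componentwise. Put

$$\mu(w)=\frac{x^Tz}{mn},\qquad S(\alpha)=\{w:\ \|xz-\mu(w)\mathbf 1\|\le\alpha\mu(w)\}.$$

The function $\mu$ is affine along segments and vanishes exactly at optimal points. The central path consists of the points $(x(\mu),z(\mu))$ with $x(\mu)z(\mu)=\mu\mathbf 1$, $\mu>0$. We fix $\alpha\in(0,1/2]$, and constants in the upper bounds may depend on it.

The Newton direction with right-hand side $r$ is the direction satisfying

$$(2)\qquad z\Delta x+x\Delta z=r.$$

Let $F\subset N$ be a spanning tree. For $e\notin F$, let $F(e)$ be the path in $F$ joining the ends of $e$. A direction is uniquely determined by arbitrary values of $\Delta x$ outside $F$ and of $\Delta z$ on $F$, through formulas

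$$(3)\qquad \Delta x_f=\sum_{e:\,f\in F(e)}\pm\Delta x_e\quad(f\in F),\qquad \Delta z_e=\sum_{f\in F(e)}\pm\Delta z_f\quad(e\notin F).$$

For $B\subset N$, the *tree direction* of $(F,B)$ is given by

$$\Delta x_e=\begin{cases}0&e\in B\\x_e&e\notin B\end{cases}\quad(e\notin F),\qquad \Delta z_f=\begin{cases}z_f&f\in B\\0&f\notin B\end{cases}\quad(f\in F).$$

Algorithm **C** is as follows.

**Step 1:** Take a point $w\in S(\alpha/2)$ with $\mu(w)>0$.

**Step 2:** Compute the affine direction $\Delta w^a$, which solves (2) for $r=xz$. Let $B=\{e:\Delta x^a_e<x_e/2\}$, and let $F$ be a maximum spanning tree for the weights $x_e$. Compute the tree direction of $(F,B)$.

**Step 3:** For each of the two directions, find the largest $\theta\in[0,1]$ such that the segment from $w$ to $w-\theta\Delta w$ lies in $S(\alpha)$. Replace $w$ by the end point with the smaller value of $\mu$.

**Step 4:** If $\mu(w)=0$, stop.

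**Step 5:** Solve (2) for $r=xz-\mu(w)\mathbf 1$, replace $w$ by $w-\Delta w$, and return to Step 2.

Without the tree direction, this is the algorithm of Mizuno, Todd and Ye [11]. We recall its basic properties. For a Newton direction, the products at $w-\theta\Delta w$ are $xz-\theta r+\theta^2\Delta x\Delta z$, and

$$\|\Delta x\Delta z\|\le\|r/\sqrt{xz}\|^2/\sqrt8$$

by [11]. It follows that Step 5 keeps $\mu$ fixed, moves inside $S(\alpha)$, and ends in $S(\alpha/2)$. The affine step multiplies $\mu$ by $1-\theta$, and $\theta<1$ is admissible whenever

$$(4)\qquad \theta^2\|\Delta x^a\Delta z^a\|\le(1-\theta)\alpha\mu/2.$$

In particular, every iteration decreases $\log\mu$ by $\Omega(1/\sqrt{mn})$.

Let $\nu=\sqrt{xz/\mu}$, and let $\nu_B$ equal $\nu$ on $B$ and zero elsewhere. As $\Delta w$ ranges over all directions, the vectors $\nu\Delta x/x$ form a subspace $\mathcal L$, and the vectors $\nu\Delta z/z$ form $\mathcal L^\perp$. The vector $d=\nu\Delta x^a/x$ is the projection of $\nu$ onto $\mathcal L$, and $\Delta x^a\Delta z^a=\mu\,d(\nu-d)$. Projecting the two terms of $\nu=\nu_{N\setminus B}+\nu_B$ separately gives, for every $B$,

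$$(5)\qquad \|d-\nu_{N\setminus B}\|\le\operatorname{dist}(\nu_{N\setminus B},\mathcal L)+\operatorname{dist}(\nu_B,\mathcal L^\perp).$$

The following consequence of orthogonality is used in both bounds.

**Lemma 1** *Any two points satisfy*

$$(6)\qquad \|\sqrt{xz'}-\sqrt{x'z}\|=\|\sqrt{xz}-\sqrt{x'z'}\|.$$

*If $w\in S(1/4)$ and $\mu=\mu(w)>0$, then $\|x/x(\mu)-\mathbf 1\|\le3/4$ and $\|z/z(\mu)-\mathbf 1\|\le3/4$.*

**Proof:** After squaring, (6) is the equation $(x-x')^T(z-z')=0$. Put $\rho=x/x(\mu)$ and $\rho'=z/z(\mu)$. By (6),

$$\|\sqrt\rho-\sqrt{\rho'}\|=\|\sqrt{\rho\rho'}-\mathbf 1\|\le1/4.$$

Hence every component of $\sqrt\rho$ is at most $2$. The bound for $x$ follows from $\rho-\mathbf 1=(\sqrt{\rho\rho'}-\mathbf 1)+\sqrt\rho\,(\sqrt\rho-\sqrt{\rho'})$. The bound for $z$ is symmetric. □

## 3. Breakpoints of the central path

Fix a basic optimal pair $(x^*,z^*)$. It is integral, with $x^*_e\le M$ and $z^*_e\le mM$, and $x^*$ has at most $m+n-1$ positive components.

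For $\mu>0$, form a digraph on $I\cup J$. Each $e=(i,j)\in N$ gives a forward arc $i\to j$ of *width* $\mu/z^*_e\in(0,\infty]$ and a backward arc $j\to i$ of width $x^*_e$. For $u\ne v$, let $\kappa_{uv}$ be the largest $\kappa$ such that $u$ and $v$ lie on a closed directed walk with all widths at least $\kappa$. This number is positive and finite. With $\kappa_{uu}=\infty$, we have

$$(7)\qquad \kappa_{vb}\ge\min\{\kappa_{uv},\kappa_{ub}\},\quad\text{with equality if }\kappa_{uv}\ne\kappa_{ub}.$$

The inequality follows by joining walks, and the equality follows by permuting $u,v,b$ in it. For $t=\log\mu$, $u\neq v$ and $e=(i,j)$, define

$$\chi_e=\min\{\mu/z^*_e,\ \kappa_{ij}\},\qquad \varphi_e(t)=\log\chi_e,\qquad \psi_{uv}(t)=\log\kappa_{uv}.$$

These functions are continuous and piecewise linear, with slopes $0$ and $1$. Let $\Sigma$ be the set of all their breakpoints, and let $\omega=\log(2n^4)$.

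**Theorem 2** *(i) If $w\in S(1/4)$ and $\mu(w)=\exp t$, then $|\log x_e-\varphi_e(t)|\le\omega$ for all $e$.*

*(ii) The value $\psi_{uv}(t)$ is the maximum, over undirected paths from $u$ to $v$, of the minimum of $\varphi_e(t)$ on the path.*

*(iii) Each $\varphi_e$ has at most $4n$ linear pieces. Moreover, $|\Sigma|\le6mn$ and $\Sigma\subset[0,\log(mM^2)]$.*

**Proof:** (i) Orthogonality gives $x^Tz^*+x^{*T}z=mn\mu$. Hence

$$(8)\qquad x_fz^*_f\le mn\mu,\qquad x^*_fz_f\le mn\mu\qquad(f\in N).$$

Let $e=(i,j)$ and $\kappa=\kappa_{ij}$. There are numbers $p_u$ such that $z_{i'j'}-z^*_{i'j'}=p_{j'}-p_{i'}$ on $N$. Along a forward arc $f$ of width at least $\kappa$, the value of $p$ drops by at most $z^*_f\le\mu/\kappa$. Along a backward arc of width at least $\kappa$, it drops by $z_f\le mn\mu/\kappa$. Following a path of such arcs from $j$ to $i$, we get

$$z_e=z^*_e+p_j-p_i\le(m+n)mn\mu/\chi_e.$$

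Since $x_ez_e\ge3\mu/4$, this gives $x_e\ge\chi_e/(2n^4)$.

If $\mu/z^*_e\le\kappa$, the upper bound on $x_e$ follows from (8). Otherwise, the set of vertices reachable from $j$ through widths greater than $\kappa$ does not contain $i$. An arc $f\in N$ leaving this set has $x_f\le mn\kappa$ by (8). An arc $f\in N$ entering it has $x^*_f\le\kappa$, and $e$ is such an arc. Since $x-x^*$ is a circulation, $x_e\le(mn)^2\kappa=(mn)^2\chi_e$.

(ii) By (7) and $\chi_{ij}\le\kappa_{ij}$, the minimum on any path is at most $\psi_{uv}$. Conversely, take a closed walk defining $\kappa_{uv}$. Every $e=(i,j)$ used by it has $\kappa_{ij}\ge\kappa_{uv}$. It also has $\mu/z^*_e\ge\kappa_{uv}$, because $z^*_e=0$ if $e$ is used backward. Thus $\chi_e\ge\kappa_{uv}$ along the walk.

(iii) Every breakpoint has the form $\log(x^*_ez^*_f)$ with positive factors, which gives the range of $\Sigma$. Every flat piece lies at one of at most $m+n-1$ heights $\log x^*_e$. The functions are nondecreasing, so each has at most $4n$ pieces.

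Fix such a height $h$. The relations $\psi_{ii'}(t)\ge h$ and $\psi_{ii'}(t)>h$ are equivalence relations on $I$, and they become coarser as $t$ increases. Each changes at most $m-1$ times. Therefore the functions $\psi_{ii'}$ with $i,i'\in I$ have at most $2(m-1)(m+n-1)\le4mn$ distinct breakpoints.

For $j\in J$, let $\beta_j=\max_ix^*_{ij}$, attained at $i(j)$. For $u\ne j$ we have $\kappa_{uj}\le\beta_j=\kappa_{j,i(j)}$, so (7) gives

$$\kappa_{uj}=\min\{\beta_j,\kappa_{u,i(j)}\}.$$

Thus each $\psi_{ij}$ adds at most one breakpoint. Since $t-\psi_{ij}(t)$ is nondecreasing, each $\varphi_{ij}$ adds at most one more. Finally, if $j\ne j'$ and $\beta_j\le\beta_{j'}$, then $\kappa_{jj'}=\kappa_{j,i(j')}$, which adds nothing. □

## 4. The tree step

Let $\Gamma=4mn\exp(8\omega)$, $\delta=\alpha/(100mn)$ and $D=\log(\Gamma/\delta)$. Then $2\omega<D=O(\log n)$. We show that a part of the path at distance at least $D$ from $\Sigma$ is crossed in one iteration.

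**Theorem 3** *Let $(t^-,t^+)$ be a component of $\mathbb R\setminus\Sigma$. If an iteration starts with $t=\log\mu(w)\in[t^-+D,\,t^+-D]$, then it ends with $\log\mu<t^-+D$ when $t^-$ is finite, and with $\mu=0$ when $t^-=-\infty$.*

**Proof:** Let $F$ be the tree of Step 2. We first show that

$$(9)\qquad \varphi_e\le\varphi_f+6\omega\ \text{ on }(t^-,t^+)\qquad\text{for } e\notin F,\ f\in F(e).$$

Write the path $F(e)$ as $u,\dots,a,b,\dots,v$, where $f$ joins $a$ and $b$. Paths in a maximum spanning tree maximize the minimum weight. By Theorem 2(i) and (ii), each of

$$\psi_{uv}-\psi_{ub},\qquad\psi_{ub}-\psi_{ab},\qquad\psi_{ab}-\varphi_f$$

is therefore at most $2\omega$ at $t$. Each is affine on $(t^-,t^+)$, with slope $0$ or $\pm1$.

None of them changes sign there. For the first two, a change of sign would give $\psi_{vb}$ or $\psi_{ua}$ a breakpoint by (7), and the third is nonnegative. A difference with nonzero slope thus has absolute value at least $D>2\omega$ at $t$, and so it is negative throughout. All three differences are at most $2\omega$ on the interval. Since $\varphi_e\le\psi_{uv}$, (9) follows.

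For the moment, let $B$ be the set of arcs whose $\varphi_e$ is constant on $(t^-,t^+)$. Let $\Delta w$ be the tree direction of $(F,B)$, and let $(\hat x,\hat z)=w-\Delta w$. Put $\epsilon^+=\exp(t-t^+)$ and $\epsilon^-=\exp(t^--t)$, so that $\Gamma\epsilon^\pm\le\delta$. We claim that

$$(10)\qquad\begin{array}{lll}|\Delta x_e|\le\Gamma\epsilon^+x_e,&|\hat z_e|\le\Gamma\epsilon^-z_e&\text{for } e\in B,\\[2pt]|\hat x_e|\le\Gamma\epsilon^-x_e,&|\Delta z_e|\le\Gamma\epsilon^+z_e&\text{for } e\notin B.\end{array}$$

The left-hand sides vanish for primal components outside $F$ and dual components on $F$.

If $f\in F(e)$, $f\in B$ and $e\notin B$, then (9) near $t^+$ gives

$$x_e\le\exp(8\omega)\epsilon^+x_f,\qquad z_f\le2\exp(8\omega)\epsilon^+z_e.$$

When $t^+=\infty$, there is no such pair. Summing in (3) proves the two bounds containing $\epsilon^+$.

For the other two, let $(x',z')$ be the central point at $\exp t'$, where $t^-<t'<t$. Apply (3) to the direction $(\hat x-x',\hat z-z')$. For $f\in F\setminus B$,

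$$|\hat x_f|\le x'_f+\sum_{e:\,f\in F(e)}(\hat x_e+x'_e).$$

Here $\hat x_e$ is either zero or equal to $x_e$ with $\varphi_e$ constant. By (9), each of the at most $2mn$ terms is at most

$$\exp(\varphi_f(t')+7\omega)\le\exp(8\omega+t'-t)\,x_f.$$

For $e\in B\setminus F$,

$$|\hat z_e|\le z'_e+\sum_{f\in F(e)}(\hat z_f+z'_f).$$

Here $\hat z_f$ is either zero or equal to $z_f$ with $\varphi_f$ of slope one. Each term is at most

$$\tfrac54\exp(t'-\varphi_e(t')+7\omega)\le2\exp(8\omega+t'-t)\,z_e.$$

Letting $t'\to t^-$ proves (10).

By (10), both distances in (5) are at most $2\delta\sqrt{mn}$. Hence $\Delta x^a_e/x_e$ is within $1/4$ of $0$ on $B$ and within $1/4$ of $1$ elsewhere. So $B$ is the set chosen in Step 2.

Let $\sigma_0=\epsilon^-\exp(D)/2\le1/2$ and $\sigma\in[\sigma_0,1]$. By (10), the pair $w-(1-\sigma)\Delta w$ is nonnegative, and its product on each arc differs from $\sigma x_ez_e$ by at most $4\delta\sigma x_ez_e$. Since $w\in S(\alpha/2)$, all these points lie in $S(\alpha)$. The one with $\sigma=\sigma_0$ has $\mu\le\frac34\exp(t^-+D)$. □

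## 5. Computational complexity

**Theorem 4** *From any point of $S(\alpha/2)$, Algorithm* **C** *reaches an optimal solution of $(P)$ in $O(T\log n)$ iterations. Each iteration consists of at most two segments in $S(\alpha)$.*

We derive this theorem from two lemmas. They concern the functions

$$g_e(t)=\log x_e(\exp t)-\varphi_e(t),\qquad E(t)=\sum_{e\in N}g_e'(t)^2\quad(t\notin\Sigma).$$

**Lemma 5** $\displaystyle\int_{-\infty}^{\infty}E(t)\,dt\le8mn^2\omega$.

**Proof:** Along the central path, the derivatives of $\log x_e$ and $\log z_e$ with respect to $t$ are $\varphi'_e+g'_e$ and $1-\varphi'_e-g'_e$. The tangent is a direction and all products $x_ez_e$ are equal. Therefore

$$\sum_e(\varphi'_e+g'_e)(1-\varphi'_e-g'_e)=0.$$

As $\varphi'_e\in\{0,1\}$, this says that $E=\sum_e(1-2\varphi'_e)g'_e$. Since $|g_e|\le\omega$, the $e$th term has integral at most $2\omega$ over any bounded interval on which $\varphi_e$ is linear. There are $mn$ functions, each with at most $4n$ pieces. □

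**Lemma 6** *Suppose that $(t_1,t_2)\cap\Sigma=\emptyset$ and $\int_{t_1}^{t_2}(1+\sqrt E)\,dt\le1$. Then only $O(1)$ iterations start with $\log\mu\in[t_1,t_2]$.*

**Proof:** Let $h=t_2-t_1$, and let an iteration start at $w$ with $t=\log\mu(w)\in[t_1,t_2]$. Let $t'$ be an end of the interval farthest from $t$, and let $(x',z')$ be the central point at $\exp t'$. Then $\sigma=\exp(t'-t)$ satisfies $|1-\sigma|\ge h/4$. Also,

$$\|g(t')-g(t)\|\le\int_{t_1}^{t_2}\sqrt E\,dt\le1.$$

Let $B$ be the set of arcs with slope zero. By this inequality and Lemma 1, $x'/x$ is within Euclidean distance $O(1)$ of the vector equal to $1$ on $B$ and $\sigma$ elsewhere. Likewise, $z'/z$ is within $O(1)$ of the vector equal to $\sigma$ on $B$ and $1$ elsewhere.

The direction $(x-x',z-z')/(1-\sigma)$ thus shows that both distances in (5) are $O(1/h)$. Hence $\|\Delta x^a\Delta z^a\|=\mu\|d(\nu-d)\|=O(\mu/h^2)$. By (4), the iteration decreases $\log\mu$ by $\Omega(h)$. □

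**Proof of Theorem 4:** Let $\mathcal A$ be the set of real numbers within distance $D$ of $\Sigma$. By Theorem 3, at most one iteration starts with $\log\mu$ in each component of $\mathbb R\setminus\mathcal A$.

Suppose that $\ell\le n$. The interval $[-D,\log(mM^2)+D]$ contains $\mathcal A$ and has length $O(\ell\log n)$. At most two iterations start outside it, and $O(\ell\sqrt{mn}\log n)$ start inside it.

Suppose that $\ell>n$, and let $\ell'=\min\{\ell,mn\}$, so that $T=n\sqrt{m\ell'}$. By Theorem 2, $\mathcal A$ has measure $|\mathcal A|=O(\ell'\log n)$ and is a union of $O(mn)$ intervals without interior breakpoints. Cut each of them into pieces with $\int(1+\sqrt E)=1$ and at most one smaller piece. By Lemmas 5 and 6 and the Cauchy–Schwarz inequality, the number of iterations is

$$O\Big(mn+|\mathcal A|+\sqrt{|\mathcal A|\,mn^2\log n}\Big)=O(n\sqrt{m\ell'}\log n).\qquad\square$$

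The two Newton systems of an iteration take $O(m^2n)$ arithmetic operations by the proof of Lemma 6 in [10]. The remaining work is a maximum spanning tree and two line searches of degree at most four.

If no initial point is given, we use Theorems 2 and 3 of [10]. They replace $(P)$ by an $(m+n)\times(m+n)$ problem with data $O(nM)$ and an explicit point in $S(\alpha/2)$, whose optimal solutions restrict to optimal solutions of $(P)$. Adding $1$ to all its costs makes them positive and changes no point $(x,z)$. Hence every problem $(P)$ is solved in $O(n^{5/2}\log n)$ iterations.

## 6. A lower bound

**Theorem 7** *There is a constant $C_0$ with the following property. If $C_0\log n\le m\le n$ and $M\ge n^{C_0}$, then there is a problem $(P)$ on which every polygonal path in $S(1/2)$ from a point with $\mu\ge M$ to a point with $\mu\le1$ has $\Omega(T/\log^4n)$ segments.*

We first build a network with one source, $2G$ groups of relays and $R$ levels of sinks. For $RG$ pairs of a group and a level, we shall force $2^k-1$ turns. The theorem then follows from two lemmas, one giving nearly central flows and the other transferring them to $(P)$.

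Let $c_0$ be a sufficiently small constant. We take $C_0$ large in terms of $c_0$, which also forces $n$ to be large. Define the positive integers

$$R=\lfloor c_0\min\{\ell,\,n/\log n\}\rfloor,\qquad G=\lfloor c_0\min\{\ell/R,\,m/\log n\}\rfloor.$$

For an integer $k\ge1$, put

$$\eta=\frac1{6k},\qquad\varepsilon=\frac\eta{20},\qquad Y_k=10^8k^42^k,\qquad Y_{h-1}=2(1+6\eta)Y_h\ \ (1\le h\le k),\qquad W=\lceil3Y_0/\varepsilon\rceil.$$

Then $2^{k-h}Y_k\le Y_h\le3\cdot2^{k-h}Y_k$ and $W=\Theta(k^54^k)$. Choose the largest $k$ with $GW\le c_0mn$. We have $k=\Theta(\log n)$, $k\le\log_2n$ and $W=\Theta(c_0mn/G)$. In particular, $2^kY_k=\Omega(W/k)=\Omega(n)$ with an absolute constant. For small $c_0$ it follows that

$$(11)\qquad G2^{-h}\le Y_h\qquad(0\le h\le k).$$

Finally, let

$$\Lambda=120k\,2^kn^{20},\qquad Q=\Lambda^{4G+2},\qquad\pi_{\gamma s}=Q^s\Lambda^{2\gamma},\qquad q_s=Q^{4s}.$$

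Each group $\gamma=0,\dots,2G-1$ consists of a *clock* relay $C$ and relays $U_h^+,U_h^-$ for $0\le h\le k$. Each level $s=1,\dots,R$ consists of sinks $O$, $Z$ and $V_h^+,V_h^-,V_h^0$ for $1\le h\le k$. Every group $\gamma$ is joined to every level $s$ by the following arcs, where $1\le h\le k$.

| Arcs | Cost divided by $\pi_{\gamma s}$ |
|---|---|
| $C\to O$ | $\Lambda$ |
| $U_0^+\to O$ | $1$ |
| $U_0^-\to Z$ | $3$ |
| every other relay of type $U$ to $Z$ | $4$ |
| $U_{h-1}^+\to V_h^+$, $\ U_{h-1}^-\to V_h^-$, $\ U_{h-1}^\pm\to V_h^0$ | $2$ |
| $U_h^+\to V_h^0$ | $2-\varepsilon2^{-h}$ |
| $U_h^-\to V_h^\pm$ | $2+\varepsilon2^{-h}$ |

The source has one arc to each sink and $W_v$ parallel arcs to each relay $v$, all of cost zero. Here $W_v=2W-2$ for a clock, and $W_v=\lceil3Y_h\max\{\gamma,G\}/G\rceil$ for $U_h^\pm$ in group $\gamma$. The demands at level $s$ are $q_s$ times

$$GW\ \text{ at }O,\qquad Q^2\ \text{ at }Z,\qquad d_jG+\lceil(1+3\eta)Y_h\rceil\ \text{ at } j\in\{V_h^+,V_h^-,V_h^0\},$$

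where $d_j\in\{2,3\}$ is the number of arcs from one group to $j$. The source supplies the total demand, and relays conserve flow.

All data are integers. For small $c_0$, there are at most $m/4$ relays and $n/4$ sinks. Also $\sum_vW_v\le6GW\le6c_0mn$. Given potentials $p$, the slack of an arc $u\to v$ is $c_{uv}+p_v-p_u$.

While group $\gamma$ interacts with level $s$, the cheaper groups also send flow to that level. The clocks keep this flow close to the constant $d_jGq_s$ at each sink $j$ of type $V$, and the demands allow for it.

Fix $s$ and $\gamma$ with $G\le\gamma<2G$, and write $\pi=\pi_{\gamma s}$ and $q=q_s$. Let $e_h$ be the arc $U_{h-1}^+\to V_h^0$ between this group and this level. Let $\xi_0$ be one of the $2^k$ odd multiples of $\varepsilon2^{-k}$ in $(-\varepsilon,\varepsilon)$, and put

$$\xi_h=|\xi_{h-1}|-\varepsilon2^{-h}\qquad(1\le h\le k).$$

By induction, $|\xi_h|\le\varepsilon2^{-h}$, and $\xi_h$ is an odd multiple of $\varepsilon2^{-k}$ for $h<k$. Hence $\xi_k=0$, and the signs of $\xi_0,\dots,\xi_{k-1}$ determine $\xi_0$.

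We call a quantity *negligible* if it is $O(n^4/\Lambda)$.

**Lemma 8** *For each such $(\gamma,s,\xi_0)$, there are a feasible flow $x'$, potentials with slacks $z'\ge0$, and a number $\mu'\in[\pi q/3,\,4\pi q/3]$ with the following properties.*

*(i) On a set of at most $17k$ exceptional arcs, which includes every $e_h$, we have $x'_ez'_e=0$. On all other arcs, $x'_ez'_e/\mu'-1$ is negligible.*

*(ii) If $\xi_{h-1}>0$, then $x'_{e_h}\ge\eta Y_kq$. If $\xi_{h-1}<0$, then $z'_{e_h}\ge2\varepsilon2^{-k}\pi$.*

**Proof:** Call the relays of type $U$ in group $\gamma$ and the sinks of level $s$ *active*. Call the other relays and sinks *passive*. The exceptional arcs are those entering an active sink from an active relay or from the source. There are $12k+5$ of them.

Let $\tau=1+\xi_0$ and

$$\mu'=\lambda\tau(G/\gamma)\pi q,\qquad|\lambda-1|\le\varepsilon/G,$$

where $\lambda$ will be chosen at the end.

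*Potentials.* The source has potential zero. The active potentials, divided by $\pi$, are

$$(12)\qquad O:\ 2\tau,\qquad Z:\ 0,\qquad U_h^\pm:\ \tau+2\pm\xi_h,\qquad V_h^\pm:\ \tau\pm\xi_{h-1},\qquad V_h^0:\ \tau+|\xi_{h-1}|.$$

Among active nodes, the arcs $U_{h-1}^\pm\to V_h^0$ have slacks $(|\xi_{h-1}|\mp\xi_{h-1})\pi$, and the arcs $U_h^-\to V_h^\pm$ have slacks $(|\xi_{h-1}|\pm\xi_{h-1})\pi$. The arcs of cost $4\pi$ have positive slack, and the remaining arcs have slack zero. This proves the second assertion of (ii).

For a sink $j$ above level $s$, put $p_j=\mu'/b_j$. For a sink below level $s$, put $p_j=\deg(j)\mu'/b_j$, where $\deg(j)$ counts all entering arcs. For a passive relay $v$, let $p_v$ be the unique solution of

$$\frac{W_v}{p_v}=\sum_j\frac1{c_{vj}+p_j-p_v},\qquad0<p_v<\min_j(c_{vj}+p_j),$$

where $j$ ranges over its adjacent sinks. It depends continuously on $\lambda$. Put $x'_e=\mu'/z'_e$ on every nonexceptional arc incident with a relay. Then all passive relays conserve flow.

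*Passive sinks.* Each relay has an arc to level $s$, so its potential lies in $(0,Q^{s+1}/\Lambda^2]$. An arc from a relay to a higher level therefore has slack at least $Q^{s+1}/2\ge\Lambda\pi$. A sink $j$ at a lower level has $b_j\le q/Q^2$ and $p_j\ge Q^{s+2}/3$. Thus each arc from a relay to $j$ has slack $p_j(1+O(1/Q))\ge\Lambda\pi$. In both cases the arc carries $O(q/\Lambda)$.

Let the arc from the source carry the rest of the demand of each passive sink. This is $b_j(1+O(n/\Lambda))$ at a higher level and $(b_j/\deg(j))(1+O(n/Q))$ at a lower level. Its slack is $p_j$, so it satisfies (i).

*Flows from passive relays to level $s$.* For the rest of the proof, measure flows in units of $q$, costs and potentials in units of $\pi$, and $\mu'$ in units of $\pi q$. For a passive relay $v$,

$$(13)\qquad x'_{vj}(c_{vj}+p_j)=\mu'+x'_{vj}p_v\le(W_v+1)\mu'.$$

There are three cases.

- If $v$ is in a group above $\gamma$, or is the clock of group $\gamma$, its costs to level $s$ are at least $\Lambda$. These flows are negligible by (13).
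- If $v$ has type $U$ and is in a group below $\gamma$, its costs to level $s$ are at most $4/\Lambda^2$. Also $p_v<c_{vZ}\le4/\Lambda^2$. It sends $\mu'/p_j$, up to a negligible error, to each adjacent active sink $j\ne Z$.
- If $v$ is the clock of a group below $\gamma$, then $c_{vO}\le1/\Lambda$ and $p_v\le3$. All but a negligible amount of its flow goes to $O$, so (13) is an equality up to a negligible error. It sends $(2W-1)\mu'/(2\tau)$ to $O$, up to such an error.

Exactly $\gamma$ groups lie below $\gamma$. Up to negligible errors, the passive relays therefore send a total of

$$(14)\qquad\lambda GW\ \text{ to }O,\qquad d_jG\lambda\tau/p_j\ \text{ to each active sink } j\text{ of type }V.$$

By (13) and $c_{vZ}\ge1/Q$, they send $O(n^3Q)$ to $Z$.

*Flows among active nodes.* For $v=U_h^\pm$, let $f_v$ be its inflow $W_v\mu'/p_v$ minus its flow to passive sinks. We have $3Y_h\le W_vG/\gamma\le3Y_h+1$ and $|3\lambda\tau/p_v-1|\le3\varepsilon$. Hence

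$$|f_v-Y_h|\le3\varepsilon Y_h+1\le\eta Y_h.$$

For $j\in\{V_h^+,V_h^-,V_h^0\}$, let $f_j$ be its demand minus its inflow from passive relays. By (12), $|\lambda\tau/p_j-1|\le2\varepsilon/G+3\varepsilon2^{-h}$. Using (11) and (14), we get

$$|f_j-(1+3\eta)Y_h|\le9\varepsilon Y_h+2\le\eta Y_h.$$

Arrange the active nodes in layers $\{O,Z\},U_0,V_1,U_1,\dots,V_k,U_k$. Since $\xi_0,\dots,\xi_{k-1}$ are nonzero, each node outside the first layer has exactly one arc of slack zero to the preceding layer. Call it the node's *parent arc*. A sink of type $V$ has at most one child, and a relay has at most two.

Put zero flow on all exceptional arcs other than the parent arcs and the arc from the source to $Z$. Determine the flows on parent arcs by conservation, starting from the last layer.

We claim that the parent arc of $U_h^\pm$ carries a flow in $[0,(1+\eta)Y_h]$. This holds for $h=k$. If it holds for $h\ge1$, each parent arc in layer $V_h$ carries a flow in

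$$[\eta Y_h,\ (1+4\eta)Y_h].$$

The flow on the parent arc of $U_{h-1}^\pm$ is then at most $(1+\eta)Y_{h-1}$, and at least

$$(1-\eta)Y_{h-1}-2(1+4\eta)Y_h=2\eta(1-6\eta)Y_h\ge0.$$

This proves the claim. If $\xi_{h-1}>0$, then $e_h$ is the parent arc of $V_h^0$, so (ii) holds.

*The sinks $O$ and $Z$.* Up to a negligible error, the inflow at $O$ is $\lambda GW$ plus a number in $[0,2Y_0]$. Since $\varepsilon W\ge3Y_0$, it is less than $GW$ at $\lambda=1-\varepsilon/G$ and greater than $GW$ at $\lambda=1+\varepsilon/G$. By continuity, we can choose $\lambda$ so that it equals $GW$. The inflow at $Z$ from relays is less than $Q^2$. The remainder is sent on its arc from the source, whose slack is zero. □

**Lemma 9** *There is a problem $(P)$, with data at most $M$, in which the arcs of the network are represented by distinct arcs and the following holds. Every triple $(x',z',\mu')$ constructed in Lemma 8 has $1<\mu'<M$ and gives a point $(x'',z'')$ that agrees with $(x',z')$ on the arcs $e_h$ and satisfies*

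$$(15)\qquad\|\sqrt{x''z''/\mu'}-\mathbf 1\|\le\sqrt{17k}+1.$$

**Proof:** We return to the original units. Let $X=Q^{5R+2}$ and $H=X^3$. The number $X$ bounds the total demand and all costs, potentials and values $\mu'$ above.

The supply points are the relays and, to bring their number to $m$, *copies* of the source. The demand points are the sinks, one point $j_0$ and, to bring their number to $n$, *intakes*. Distribute all intakes among the relays so that $v$ receives at least $\lceil2W_v/m\rceil$. This is possible because the sum of these numbers is at most $12c_0n+m/4\le n/2$.

Keep the arcs from relays to sinks. Let the arcs from the source to sinks start at one fixed copy. Represent the $W_v$ arcs entering $v$ by distinct arcs of cost zero from copies to intakes of $v$. Join each relay to its own intakes, and each copy to $j_0$, by *links* of cost zero. All remaining arcs are *dummy* arcs of cost $H$.

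Each copy has supply $H$, and each intake has demand $H$. A relay has supply $H$ times its number of intakes. Sinks keep their demands, and $j_0$ takes the remaining supply. Adding $1$ to all costs makes the data positive without changing the points, so we ignore this addition below. The data are at most $nH+1=n^{O(RG)}$. Since $RG\le c_0\ell$ and $M=n^{\ell-1}$, they are at most $M$ for small $c_0$. Also $1<\mu'\le X<M$.

Keep the potentials of relays and sinks. Give potential $0$ to the copies, $\mu'/H$ to $j_0$, and $p_v+\mu'/H$ to the intakes of $v$. Links then have slack $\mu'/H$, and dummy arcs have slack $H+O(X)$. Network slacks are unchanged, except that those of the parallel arcs increase by $\mu'/H$.

Start from $x'$ and put flow $\mu'/H$ on every dummy arc. Restore feasibility in three stages.

1. At each sink, reduce the flow on one entering network arc that carries at least $1$ and is not an $e_h$. For an active $V_h^0$, an arc from group $0$ will do. For any other sink, take an arc of largest flow.
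2. Balance each relay together with its intakes by changing one of its parallel arcs. These carry $\mu'/p_v\ge1$.
3. Determine the link flows from the constraints at intakes and copies. The constraint at $j_0$ then holds because total supply equals total demand.

Each change in the first two stages is $O(mn\mu'/H)$, and each link carries $H+O(X)$. Thus all flows are nonnegative. Exceptional products remain zero. The other network products change by $O(mnX/H)\mu'$, and the products on links and dummy arcs are $(1+O(X/H))\mu'$. Hence $x''_ez''_e/\mu'-1$ is negligible outside the exceptional arcs, which gives (15). □

**Proof of Theorem 7:** Take the problem of Lemma 9. Let $w\in S(1/2)$ have $\mu(w)=\mu'$, where $\mu'$ belongs to $(\gamma,s,\xi_0)$. By (15),

$$\|\sqrt{xz}-\sqrt{x''z''}\|^2\le(\sqrt{17k}+2)^2\mu'\le38k\mu'.$$

For $e=e_h$ we have $x''_ez''_e=0$, so (6) gives $x_ez''_e+x''_ez_e\le38k\mu'$. Since $x_ez_e\ge\mu'/2$,

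$$(16)\qquad x_e\ge\frac{x''_e}{76k},\qquad z_e\ge\frac{z''_e}{76k}.$$

Take two such points for the same $(\gamma,s)$ and different $\xi_0$. For some $h$, their values of $\xi_{h-1}$ have opposite signs. By (16) and Lemma 8(ii), the product on $e_h$ at their midpoint is at least

$$\frac14\cdot\frac{\eta Y_kq}{76k}\cdot\frac{2\varepsilon2^{-k}\pi}{76k}>12\pi q.$$

The midpoint has $\mu\le4\pi q/3$, so it is not in $S(1/2)$. Therefore no segment in $S(1/2)$ contains both points.

On a polygonal path as in the theorem, mark the first point at which $\mu$ equals each of the values $\mu'$. The marks occur in decreasing order of $\mu'$. The intervals $[\pi q/3,4\pi q/3]$ of different pairs $(\gamma,s)$ are disjoint, so the $2^k$ marks of one pair are consecutive. There is a corner between any two of them. The number of segments is thus at least

$$RG(2^k-1)=\Omega\big(R\sqrt{Gmn}/\log^{5/2}n\big).$$

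By the definitions of $R$ and $G$,

$$R\sqrt G=\Omega\Big(\min\big\{\sqrt{\ell R},\ R\sqrt{m/\log n}\big\}\Big)=\Omega\Big(\min\big\{\ell,\ \sqrt{\ell n},\ n\sqrt m\big\}\big/\log^{3/2}n\Big).$$

Combining the two estimates gives $\Omega(T/\log^4n)$. □

## 7. Conclusions

For $C_0\log n\le m\le n$ and $M\ge n^{C_0}$, the worst-case number of segments needed to follow the central path of $(P)$ in $S(\alpha)$, from a point of $S(\alpha/2)$, lies between $\Omega(T/\log^4n)$ and $O(T\log n)$. For square problems in this range, the iteration bound $O(n\log nM)$ of [10] is nearly the best possible while $\ell\le n$. For larger data the correct growth, up to logarithmic factors, is $n^{3/2}\sqrt\ell$, until it stops at $n^{5/2}$.

A factor $\log^5n$ separates the two bounds, and we have no matching lower bound for $m<C_0\log n$. The lower bound concerns straight segments in the narrow neighborhood of the given problem. It does not apply to wide neighborhoods, to reformulations of the problem, or to weighted barriers such as that of Lee and Sidford [9]. The results concern iteration numbers, and we do not claim that Algorithm **C** is faster than the best network flow algorithms.
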